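# Optimality and Uniqueness of the Log-Likelihood Vector for Mapping Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model map represents each language model by its log-likelihoods on a fixed random corpus. We prove that this representation is optimal among all fingerprints computed from text-level likelihoods, even those that use an unlimited corpus and an arbitrary decoder. For texts of $n$ independent tokens, detecting a difference in joint cumulants of order $k+1$ takes $\Theta(n^{k-1})$ bits per model, and the rounded log-likelihood vector attains this bound. This gives a sharp threshold for the Kullback–Leibler (KL) divergence. If token log-ratios to the corpus distribution have range at most $\lambda$, constantly many texts achieve every distortion above $e^{2\lambda}$, whereas every smaller distortion requires $\Omega(n)$ bits. We also determine the optimal additive error between consecutive powers of $n$, up to a factor $e^{\pm\lambda}$. Finally, with no independence or closeness assumption, we show that the log-likelihood distance is, up to scale, the only continuous squared Euclidean distance that is additive and invariant under recoding.

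## 1 Introduction

A model map gives each language model coordinates of its own, so that $K$ models can be compared after $K$ evaluations instead of $K^2$. Oyama et al. (2025) obtain such coordinates by recording log-likelihoods on texts drawn from a distribution $p_0$. Their justification is the approximation
$$
2\,\mathrm{KL}(p,q)\approx V(p,q):=\operatorname*{Var}_{x\sim p_0}\bigl(\log p(x)-\log q(x)\bigr). \tag{1}
$$
They prove it when the log-likelihood ratios of entire texts are small. The divergences they measure, however, are often hundreds of nats per text.

This leaves open whether the log-likelihood vector is the right representation for long texts. One could instead search a huge corpus for informative texts, keep those that a model would generate itself, apply a nonlinear embedding, or learn the distance function. Such alternatives look promising, because $\mathrm{KL}(p,q)$ is determined by texts that are exponentially rare under $p_0$.

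We show that none of these uses of text-level likelihoods does better. Section 2 defines a class of fingerprints that contains all of them. Section 3 proves that a fingerprint of polynomial size sees the joint cumulants of two models only up to a fixed order, and that a log-likelihood vector of the same size sees just as many. Table 1 shows the consequence for KL divergence. Moreover, the worst-case distortion of formula (1) is exactly the best possible for fingerprints of sublinear size. Section 4 gives a separate, non-asymptotic characterization of $V$.

| Bits per model | Visible joint cumulants | Optimal error in KL per token |
|---|---|---|
| $1\ll b\ll n$ | order $\le2$ | $\lambda^3/32$ |
| $n\ll b\ll n^2$ | order $\le3$ | $\lambda^4/384$ |
| $n^{k-2}\ll b\ll n^{k-1}$ | order $\le k$ | $\lambda^{k+1}/(4^k\,k!)$ |

*Table 1: Worst-case error as $n\to\infty$, up to a factor $e^{\pm\lambda}$ (Theorem 3).*

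The main difficulty lies in the lower bounds. The closest earlier result, by Hadar et al. (2019), concerns the correlation of Gaussian or binary pairs, which corresponds to the lowest level of our hierarchy. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Model Maps and Fingerprints

### 2.1 Language models and scores

Let $p_0,p,q$ be positive distributions on a finite set of texts. The *scores* of a text $x$ are
$$
S(x)=\log\frac{p(x)}{p_0(x)},\qquad T(x)=\log\frac{q(x)}{p_0(x)}.
$$
Draw $x_1,\dots,x_M$ independently from $p_0$. The score vector $(S(x_s))_{s\le M}$ is the log-likelihood vector of $p$ with the origin moved to $p_0$. This shift changes no distance, and $V(p,q)=\operatorname{Var}(S-T)$.

### 2.2 Long texts

Let $\mathcal C_{n,\lambda}$ be the class of triples $(p_0,p,q)$ of product distributions on $n$ tokens such that, in
$$
S=\sum_{t=1}^nX_t,\qquad T=\sum_{t=1}^nY_t,
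$$
each token score $X_t$ or $Y_t$ takes values in an interval of length $\lambda>0$. The vocabulary is any finite set, so a token may also stand for a whole segment. Let $\mathcal I_{n,\lambda}$ be the subclass with identical factors. In both classes, KL divergence can grow linearly in $n$.

Every finitely supported law $\pi$ of a real pair $(X,Y)$ defines a factor: take $p_0=\pi$, $p\propto e^X\pi$ and $q\propto e^Y\pi$. Its token scores are $X$ and $Y$, minus constants determined by the marginals. Its divergence is
$$
\mathrm{KL}(\pi)=\frac{\mathbb E[e^X(X-Y)]}{\mathbb Ee^X}-\log\mathbb Ee^X+\log\mathbb Ee^Y. \tag{2}
$$

### 2.3 Fingerprints

A *$b$-bit scheme*, for an integer $b\ge1$, computes fingerprints
$$
A=A\bigl(S(x_1),\dots,S(x_M);\omega\bigr),\qquad B=B\bigl(T(x_1),\dots,T(x_M);\omega\bigr)
$$
in $\{0,1\}^b$, where $\omega$ is shared randomness independent of the corpus. A decoder answers from $(A,B,\omega)$ and must succeed with probability at least $2/3$. The functions and the decoder are arbitrary, and so is the corpus size $M$.

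With $M$ large, a scheme can look for extremely rare scores. It can also imitate generation from $p$ by choosing index $s$ with probability proportional to $e^{S(x_s)}$.

## 3 Optimality of the Log-Likelihood Vector

### 3.1 What a fingerprint can see

Each model can summarize the marginal law of its own scores. The difficulty is the dependence between the scores of two models.

**Theorem 1.** *Let $\pi_0\ne\pi_1$ be laws with full support on a grid $\{0,h,\dots,mh\}^2$ and with the same marginals. Let $k\ge1$ be the largest integer such that their moments of total order at most $k$ agree. Consider testing whether all $n$ factors are given by $\pi_0$ or all by $\pi_1$.*

*(a) For every $b$-bit scheme and every $M$, the total variation distance between the two laws of $(A,B,\omega)$ is at most*
$$
C\sqrt{b/n^{k-1}},
$$
*where $C$ depends only on $\pi_0,\pi_1$.*

*(b) The scores of $O(n^{k-1})$ random texts, rounded to $O(1)$ bits each on average, suffice for the test.*

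Thus the optimal number of bits has the same order as the number of texts that the plain log-likelihood vector needs.

Part (a) also applies to some models that the scheme can inspect completely. Let $p_0$ be uniform on $M$ texts, and define $p(s)\propto e^{S_s}$ and $q(s)\propto e^{T_s}$ from $M$ independent score pairs. Any function of the whole model $p$ is then a function of $(S_s)_s$. By the law of large numbers, $\mathrm{KL}(p,q)\to n\,\mathrm{KL}(\pi_i)$ as $M\to\infty$.

### 3.2 A sharp threshold for KL divergence

For $r>0$ and $R>1$, the *$(r,R)$-gap problem* is to distinguish $\mathrm{KL}(p,q)\le rn$ from $\mathrm{KL}(p,q)\ge Rrn$ on $\mathcal C_{n,\lambda}$.

**Theorem 2.** *Fix $\lambda>0$.*

*(a) On $\mathcal C_{n,\lambda}$, for every $n$,*
$$
e^{-\lambda}V(p,q)\le2\,\mathrm{KL}(p,q)\le e^{\lambda}V(p,q).
$$

*(b) If $R>e^{2\lambda}$, then for every $r>0$ the gap problem is solved with $O(1)$ texts and $O(1)$ bits, uniformly in $n$.*

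*(c) If $1<R<e^{2\lambda}$, then for some $r>0$ every scheme for the gap problem needs $\Omega(n)$ bits.*

The same threshold holds for Euclidean maps of unlimited dimension and precision.

**Corollary 1.** *Let $1\le R<e^{2\lambda}$. For all large $n$, no randomized function $\Phi$ from score vectors to a Euclidean space satisfies*
$$
\mathrm{KL}(p,q)\le\|\Phi(p)-\Phi(q)\|^2\le R\,\mathrm{KL}(p,q)
$$
*with probability at least $0.9$ for each triple in $\mathcal C_{n,\lambda}$.*

### 3.3 KL divergence per token

Let $\varepsilon(n,b)$ be the infimum of the additive errors with which a $b$-bit scheme estimates $\mathrm{KL}(p,q)/n$ on $\mathcal I_{n,\lambda}$. Put
$$
c_k=\frac{\lambda^{k+1}}{4^k\,k!}.
$$

**Theorem 3.** *Fix $\lambda>0$ and $k\ge2$. If $b/n^{k-2}\to\infty$ and $b/n^{k-1}\to0$, then*
$$
e^{-\lambda}c_k\le\liminf_{n\to\infty}\varepsilon(n,b)\le\limsup_{n\to\infty}\varepsilon(n,b)\le e^{\lambda}c_k.
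$$
*The upper bound is approached by the rounded scores of $O(n^{k-2})$ random texts, together with a bounded number of single-model summaries.*

In particular, no fingerprint of polynomial size estimates KL per token consistently. In contrast, a single text generated by $p$ and scored by both models gives error $O(\lambda/\sqrt n)$. Theorem 3 therefore measures the cost of avoiding pairwise evaluation.

## 4 Uniqueness of the Model Coordinates

We now allow arbitrary models, with dependent tokens and at any distance from $p_0$. Let $D(p,q\mid p_0)$ be defined for all triples of positive distributions on finite sets. Consider three requirements.

- **(E) Euclidean.** For each $p_0$, there is a continuous map $\Phi$ into a real Hilbert space with $D(p,q\mid p_0)=\|\Phi(p)-\Phi(q)\|^2$.
- **(I) Invariant.** $D$ is unchanged when each text is replaced by a possibly random code word that determines it, using the same code for all three distributions.
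- **(A) Additive.** $D(p\otimes p',q\otimes q'\mid p_0\otimes p_0')=D(p,q\mid p_0)+D(p',q'\mid p_0')$.

Requirement (I) says that the tokenizer is irrelevant. Requirement (A) makes a distance per byte meaningful when independent texts are concatenated.

**Theorem 4.** *$D$ satisfies (E), (I) and (A) if and only if $D(p,q\mid p_0)=c\,V(p,q)$ for a constant $c\ge0$.*

No logarithm, linearity or differentiability is assumed. Since $V$ depends on $p_0$, every nonzero map with these properties must depend on a corpus.

Each requirement is needed. KL divergence fails only (E). Squared Hellinger distance fails only (A). The variance of $\log(p/q)$ under uniform weights fails only (I).

## 5 Conclusion

The log-likelihood vector was introduced through a local expansion of KL divergence. We have shown that, for long texts with independent tokens, it is an order-optimal fingerprint, and that its distortion $e^{2\lambda}$ cannot be improved at sublinear size. For arbitrary models, its distance is forced by Euclidean geometry, invariance and additivity.

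## Limitations

- Fingerprints are computed from text-level scores. Token-level probabilities under a known common segmentation can give better estimates.
- The upper bounds of Section 3 assume independent tokens or segments. The worst-case lower bounds extend to every larger class of autoregressive models.
- The upper bounds in Theorems 1 and 3 use the reference log-likelihood $\log p_0$. Theorem 2(b) does not need it.
- Theorem 1 assumes full support on a finite grid, and its constant is not uniform over laws. We give no experiments at practical text lengths.

## A Related Work

**Comparison of language models.** Model maps go back to Shimodaira (1993). Oyama et al. (2025, 2026) developed them for language models and for prompt–response distributions. Their theory is a local expansion for one representation, and does not compare it with others. Amini et al. (2025) and Price et al. (2026) estimate divergences with access to both models at once.

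**Sketching and communication.** Guha et al. (2008) prove streaming lower bounds for information divergences, and Abdullah et al. (2016) sketch Hellinger-type divergences. Our setting is a form of distributed testing (Ahlswede and Csiszár, 1986). Hadar et al. (2019) show that unlimited samples improve correlation estimation only by a constant factor, even with interaction. Theorem 1 treats every cumulant order, for simultaneous messages.

**Techniques.** The trace bound inside Lemma 1 is the standard sub-Gaussian argument, used for Fisher information by Barnes et al. (2020). We upgrade it to a Frobenius bound under a moment assumption, since higher-order perturbations are not uniformly sub-Gaussian. The interpolation in Appendix B follows Lindeberg's replacement method. The pairing of moment matching with polynomial approximation follows Lepski et al. (1999). Dithered rounding is classical, and the hash in Appendix C.4 is a variant of that of Raginsky and Lazebnik (2009).

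**Characterizations.** Chentsov (1982) characterizes the Fisher metric by invariance, and Dowty (2017) gives a version based on independent repetitions. These results concern infinitesimal distances. Mu et al. (2021) characterize additive divergences that satisfy data processing. The distance $\sqrt V$ is that of a Bayes Hilbert space (van den Boogaart et al., 2014), where the linear structure is part of the definition. Theorem 4 derives that structure.

## B Theory of Fingerprints

We prove Theorem 1. Constants may depend on $\pi_0$ and $\pi_1$, but not on $n$, $b$ or $M$.

### B.1 Information carried by a short message

**Lemma 1.** *Let $\varphi=(\varphi_1,\dots,\varphi_M)$ have independent centered coordinates with $\mathbb E\varphi_s^6\le1$. Let $A$ be any random variable with at most $2^b$ values. Put $U=\mathbb E[\varphi\mid A]$ and $\Gamma=\mathbb E\,UU^\top$. Then $\|\Gamma\|_F^2\le109\,b$.*

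*Proof.* By Jensen's inequality, $\Gamma\preceq\operatorname{Cov}(\varphi)\preceq I$. For $L>0$, let $\varphi_s'$ be $\varphi_s1_{\{|\varphi_s|\le L\}}$ minus its mean, and let $\varphi''=\varphi-\varphi'$. Define $U',\Gamma',\Gamma''$ accordingly. Since $\operatorname{Var}\varphi_s''\le L^{-4}$, we have $\Gamma''\preceq L^{-4}I$.

Jensen's inequality and Hoeffding's lemma give, for every vector $v$ and every value $a$,
$$
\Pr(A=a)\,e^{\langle v,U'(a)\rangle}\le\mathbb Ee^{\langle v,\varphi'\rangle}\le e^{L^2\|v\|^2/2}.
$$
Taking $v=U'(a)/L^2$ yields $\|U'(a)\|^2\le2L^2\log(1/\Pr(A=a))$. Averaging over $a$ gives $\operatorname{tr}\Gamma'\le2L^2b$.

Since $\Gamma\preceq2\Gamma'+2\Gamma''$, the $j$th largest eigenvalue of $\Gamma$ is at most $4L^2b/j+2L^{-4}$. With $L^6=(j/b)$, this equals $6(b/j)^{2/3}$. Hence
$$
\|\Gamma\|_F^2\le b+36\sum_{j>b}(b/j)^{4/3}\le109\,b.\qquad\square
$$

### B.2 Smoothing by independent tokens

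The scores are the same invertible affine functions of the integer token sums under both hypotheses. We may therefore work on $\{0,\dots,m\}^2$. We identify measures with their generating polynomials.

For $u\in\{0,\dots,m\}$, let $P_u=(1-\eta)\delta_u+\eta\,\mathrm{Unif}\{0,\dots,m\}$. As $\eta\to0$, the products $P_u\otimes P_v$ tend to the standard basis. Because $\pi_0$ and $\pi_1$ have full support, we can fix $\eta>0$ such that both are mixtures of these products. So is $\pi_\theta=(1-\theta)\pi_0+\theta\pi_1$ for $\theta\in[0,1]$. We call the mixture index $(u,v)$ the *label* of a token.

**Lemma 2.** *Let $n>m(m+1)$ and $1\le i\le m$. For any $u_1,\dots,u_n$, let $\xi_t\sim P_{u_t}$ be independent. There is a function $\varphi_i$ of $(\xi_t)_t$ such that*
$$
\mathbb E\bigl[\varphi_i\,z^{\sum_t\xi_t}\bigr]=(z-1)^i\prod_{t<n}P_{u_t}(z),\qquad\|\varphi_i\|_{L^6}\le Cn^{-i/2}.
$$
*In particular, $\mathbb E\varphi_i=0$.*

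*Proof.* Some law $P$ occurs at least $(n-1)/(m+1)$ times among the positions $t<n$. Choose $i$ disjoint groups $G_1,\dots,G_i$ of such positions, each of size $\lfloor(n-1)/(m(m+1))\rfloor$. For $0\le a<m$, set
$$
g_a(\xi)=\frac{1_{\{\xi=a+1\}}-1_{\{\xi=a\}}}{P(\xi)}.
$$
Under $P$, this function is bounded and centered, and $\mathbb E[g_a(\xi)z^\xi]=(z-1)z^a$.

Since $im\le m+i(m-1)$, every integer $a\in[0,im]$ can be written as $a_0+\dots+a_i$ with $0\le a_0\le m$ and $0\le a_l<m$ for $l\ge1$. Fix one such decomposition and put
$$
F_a=\frac{1_{\{\xi_n=a_0\}}}{P_{u_n}(a_0)}\prod_{l=1}^i\Bigl(\frac1{|G_l|}\sum_{t\in G_l}g_{a_l}(\xi_t)\Bigr).
$$
The factors are independent. The first is bounded, and each of the others has $L^6$ norm $O(n^{-1/2})$ by Hoeffding's inequality. Moreover,
$$
\mathbb E\bigl[F_a\,z^{\sum_t\xi_t}\bigr]=z^a(z-1)^i\,\frac{\prod_{t<n}P_{u_t}(z)}{P(z)^i}.
$$
Write $P(z)^i=\sum_ad_az^a$, where $d_a\ge0$ and $\sum_ad_a=1$. Then $\varphi_i=\sum_ad_aF_a$ has both properties. $\square$

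### B.3 The lower bound

It suffices to fix $\omega$. By enlarging $C$, we may also assume $n>m(m+1)$.

Let $f_\theta(z,w)$ be the generating polynomial of $\pi_\theta$. Expanding at $(1,1)$ gives
$$
f_1-f_0=\sum_{i,j\le m}c_{ij}(z-1)^i(w-1)^j,
$$
where $c_{ij}$ is the difference between the two values of $\mathbb E\binom Xi\binom Yj$. The marginals and the moments up to order $k$ agree. Hence only terms with $i,j\ge1$ and $i+j\ge k+1$ occur.

Generate all tokens of all $M$ texts from $\pi_\theta$ by first drawing their labels, collectively denoted $\Lambda$. Given $\Lambda$, all first coordinates $\xi_{st}$ and all second coordinates $\zeta_{st}$ are independent. For text $s$, Lemma 2 provides functions $\varphi_{s,i}$ of the first coordinates and $\psi_{s,j}$ of the second. Averaging over labels gives
$$
\mathbb E\bigl[\varphi_{s,i}\psi_{s,j}\,z^{\sum_t\xi_{st}}w^{\sum_t\zeta_{st}}\bigr]=(z-1)^i(w-1)^jf_\theta^{\,n-1}.
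$$
The score pair of one text has generating polynomial $f_\theta^n$, whose derivative in $\theta$ is $nf_\theta^{n-1}(f_1-f_0)$. The product rule over the $M$ texts therefore gives
$$
\frac d{d\theta}\Pr\nolimits_\theta(A=a,B=a')=n\sum_{i,j}c_{ij}\,\mathbb E\Bigl[1_{\{A=a,B=a'\}}\sum_s\varphi_{s,i}\psi_{s,j}\Bigr]. \tag{3}
$$

Define vectors in $\mathbb R^M$ by
$$
U^i=\bigl(\mathbb E[\varphi_{s,i}\mid A,\Lambda]\bigr)_s,\qquad W^j=\bigl(\mathbb E[\psi_{s,j}\mid B,\Lambda]\bigr)_s.
$$
The two sides are independent given $\Lambda$, so the inner sum in (3) may be replaced by $\langle U^i,W^j\rangle$. Let $\Gamma_A$ and $\Gamma_B$ be the second-moment matrices of these vectors given $\Lambda$. Applying Lemma 1 conditionally, with the scaling from Lemma 2, we obtain
$$
\mathbb E\bigl[\langle U^i,W^j\rangle^2\mid\Lambda\bigr]=\operatorname{tr}(\Gamma_A\Gamma_B)\le\|\Gamma_A\|_F\|\Gamma_B\|_F\le Cb\,n^{-(i+j)}.
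$$
Consequently,
$$
\sum_{a,a'}\Bigl|\frac d{d\theta}\Pr\nolimits_\theta(A=a,B=a')\Bigr|\le n\sum_{i,j}|c_{ij}|\,\mathbb E|\langle U^i,W^j\rangle|\le C\sqrt b\;n^{1-(k+1)/2}.
$$
Integrating over $\theta\in[0,1]$ proves Theorem 1(a). $\square$

### B.4 Rounded scores

Put $\hat S=(S-\mathbb ES)/\sqrt n$; the mean is the same under both hypotheses. For each text, use a shared uniform variable $\tau\in[0,1)$ and record $\lfloor\hat S+\tau\rfloor$. The decoder forms $\tilde S=\lfloor\hat S+\tau\rfloor-\tau$. Treat $T$ in the same way with an independent uniform variable.

The two rounding errors are uniform, independent of each other, and independent of $(S,T)$. So rounding leaves mixed cumulants unchanged, and it changes marginal cumulants equally under both hypotheses. For $i,j\ge1$, the joint cumulants satisfy
$$
\kappa_{ij}(\tilde S,\tilde T)=n^{1-(i+j)/2}\,\kappa_{ij}(X,Y). \tag{4}
$$

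Choose $i+j=k+1$ for which the token moments differ. All cumulants of lower order agree, so the two values of $\mathbb E\tilde S^i\tilde T^j$ differ by a nonzero constant times $n^{-(k-1)/2}$. Every fixed moment of $(\tilde S,\tilde T)$ is bounded uniformly in $n$. By Chebyshev's inequality, $N=O(n^{k-1})$ texts give a test with error at most $0.1$.

Each recorded integer has a signed unary code of bounded expected length. By Markov's inequality, a cutoff at $CN$ bits adds at most $0.1$ to the error. This proves Theorem 1(b). $\square$

## C Theory of KL Divergence for Long Texts

The hard laws in this appendix can be chosen with rational probabilities, and hence realized with uniform $p_0$. For them, scores and raw log-likelihoods carry the same information.

### C.1 The variance representation

Both $V$ and KL are additive, so consider one factor with scores $X,Y$. Let $\Delta=X-Y$ and $\psi(t)=\log\mathbb Ee^{X-t\Delta}$. Then $\psi(0)=\psi(1)=0$ and $\psi'(0)=-\mathrm{KL}$, so
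$$
\mathrm{KL}=\int_0^1(1-t)\,\psi''(t)\,dt.
$$
Here $\psi''(t)$ is the variance of $\Delta$ under the law with $p_0$-density proportional to $e^{(1-t)X+tY}$. That density lies in $[e^{-\lambda},e^\lambda]$. Since a variance equals $\min_c\mathbb E(\Delta-c)^2$, we have $e^{-\lambda}V\le\psi''(t)\le e^\lambda V$. This proves Theorem 2(a).

### C.2 Above the threshold

By part (a), it suffices to distinguish $V/n\le2e^\lambda r$ from $V/n\ge2e^{-\lambda}Rr$. These values are separated when $R>e^{2\lambda}$.

For $j\le N$, each model records
$$
\Bigl\lfloor\frac{S(x_{2j})-S(x_{2j-1})}{\delta\sqrt n}\Bigr\rfloor\bmod L.
$$
Let $Z_j=\bigl((S-T)(x_{2j})-(S-T)(x_{2j-1})\bigr)/\sqrt n$. The decoder recovers $Z_j$ within $\delta$ whenever $|Z_j|<\delta(L/2-1)$. The same is true if raw log-likelihoods replace the scores.

The $Z_j$ are independent and centered, satisfy $\mathbb EZ_j^2=2V/n$, and are sub-Gaussian uniformly over $\mathcal C_{n,\lambda}$ and $n$. Choosing $N$, then $\delta$, then $L$ as suitable constants estimates $V/n$ to the required accuracy. This proves Theorem 2(b).

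### C.3 Below the threshold

We place the same small disagreement on tokens that both models favor, or on tokens that both disfavor.

Let $h=\lambda/m$ with $m\ge2$, and let $\rho>0$ be small. The laws $\mu_0$ and $\mu_1$ both put mass $1-2\rho$ on $(0,0)$. In addition:

- $\mu_0$ puts mass $\rho$ on each of $(\lambda,\lambda)$ and $(\lambda-h,\lambda-h)$;
- $\mu_1$ puts mass $\rho$ on each of $(\lambda,\lambda-h)$ and $(\lambda-h,\lambda)$.

Let $\nu_i$ be the image of $\mu_i$ under $(x,y)\mapsto(\lambda-x,\lambda-y)$. By (2), $\mathrm{KL}(\mu_0)=\mathrm{KL}(\nu_0)=0$, and as $\rho\to0$,
$$
\frac{\mathrm{KL}(\mu_1)}{\mathrm{KL}(\nu_1)}\to\frac{e^\lambda-e^{\lambda-h}}{e^{-\lambda}(e^h-1)}=e^{2\lambda-h}.
$$
Fix $h$ and $\rho$ so that this ratio exceeds $R$. Then mix each of the four laws with the uniform law on $\{0,h,\dots,\lambda\}^2$, using the same small weight, and form the convolutions
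$$
\pi_0=\mu_0*\nu_1,\qquad\pi_1=\mu_1*\nu_0.
$$
These laws have full support on a common grid, the same marginals and the same $\mathbb E(X-Y)^2$. Their moments therefore agree up to order two. By continuity and additivity, $\mathrm{KL}(\pi_1)>R\,\mathrm{KL}(\pi_0)>0$.

Each $\pi_i$ is a block of two admissible tokens. Take $\lfloor n/2\rfloor$ blocks, adding a token with zero scores if $n$ is odd. With $r=\mathrm{KL}(\pi_0)/2$, the two resulting triples lie on opposite sides of the gap for large $n$. A successful scheme must create total variation distance at least $1/3$. Theorem 1(a), with $k\ge2$, gives $b=\Omega(n)$. This proves Theorem 2(c). $\square$

### C.4 Euclidean maps

Suppose that $\Phi$ is as in Corollary 1. Choose $R'\in(R,e^{2\lambda})$, and take the corresponding $r$ from Theorem 2(c). With a shared standard Gaussian vector $g$ and a shared uniform phase $\tau\in[0,2\pi)$, record
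$$
\operatorname{sign}\cos\bigl(\langle g,\Phi\rangle/\sqrt{rn}+\tau\bigr).
$$
For points at distance $d$, the Fourier series of the square wave shows that the two signs have expected product
$$
\frac8{\pi^2}\sum_{j\ge1\text{ odd}}j^{-2}e^{-j^2d^2/(2rn)}.
$$
This is strictly decreasing in $d^2/(rn)$. Constantly many repetitions thus distinguish $d^2\le Rrn$ from $d^2\ge R'rn$ with error at most $0.1$. They solve the $(r,R')$-gap problem with $O(1)$ bits, a contradiction for large $n$. $\square$

### C.5 Lower bound on the additive error

For nodes $z_0<\dots<z_k$ in $[0,\lambda]$, consider the divided-difference measure
$$
\sigma=\sum_i\frac{\delta_{z_i}}{\prod_{j\ne i}(z_i-z_j)}.
$$
It annihilates polynomials of degree below $k$. It also satisfies $\sigma(x^k)=1$ and, by the mean value theorem for divided differences, $\sigma(e^x)\ge1/k!$.

The monic Chebyshev polynomial of degree $k$ on $[0,\lambda]$ alternates between $\pm2(\lambda/4)^k$. If the nodes are its extremal points, the total mass of $|\sigma|$ therefore satisfies $1/\|\sigma\|=2(\lambda/4)^k$. Nodes on a sufficiently fine grid $\{0,h,\dots,\lambda\}$ approach this value.

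Draw $X$ from $|\sigma|/\|\sigma\|$. Under $\pi_1$, put $Y=\lambda$ if $\sigma(\{X\})>0$ and $Y=0$ otherwise. Under $\pi_0$, reverse the two cases. Then
$$
\pi_1-\pi_0=\frac\sigma{\|\sigma\|}\otimes(\delta_\lambda-\delta_0),
$$
so the marginals and all moments up to order $k$ agree. By (2),
$$
\mathrm{KL}(\pi_0)-\mathrm{KL}(\pi_1)=\frac{\lambda\,\sigma(e^x)}{\|\sigma\|\,\mathbb Ee^X}\ge\frac{e^{-\lambda}\lambda}{k!\,\|\sigma\|}.
$$
The right side can be made arbitrarily close to $2e^{-\lambda}c_k$. Mixing both laws with a little uniform mass gives full support, preserves the agreements, and changes the gap arbitrarily little.

By Theorem 1(a), $o(n^{k-1})$ bits cannot distinguish the two laws. For large $n$, no scheme therefore has error below half the gap. This proves the lower bound in Theorem 3.

### C.6 Upper bound on the additive error

Let $\mathcal P$ be the set of Borel laws of $(X,Y)$ with $\mathbb Ee^X=\mathbb Ee^Y=1$ and with each coordinate supported in an interval of length $\lambda$. These laws live on $[-\lambda,\lambda]^2$. The set $\mathcal P$ is weakly compact, and $\mathrm{KL}(\pi)=\mathbb E[e^XX]-\mathbb E[e^XY]$ is continuous on it.

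Suppose that $\pi,\pi'\in\mathcal P$ have the same marginals and the same moments up to order $k$. Let $Q$ interpolate $e^x$ at the $k$ Chebyshev nodes of the interval containing $X$, and let $c$ be the midpoint of the interval containing $Y$. The interpolation remainder gives
$$
\bigl|(e^X-Q(X))(Y-c)\bigr|\le\frac{2e^\lambda(\lambda/4)^k}{k!}\cdot\frac\lambda2=e^\lambda c_k.
$$
Since $Q(X)(Y-c)$ has degree at most $k$, it follows that $|\mathrm{KL}(\pi)-\mathrm{KL}(\pi')|\le2e^\lambda c_k$.

Fix $\eta>0$. Moments determine compactly supported laws. By compactness, there are $L$ and $\delta>0$ such that the last bound holds with an extra $\eta$ whenever the marginal moments up to order $L$ and the mixed moments up to order $k$ agree within $\delta$.

It suffices to estimate these moments within $\delta/2$. The decoder then returns the midpoint of the range of KL over all consistent laws in $\mathcal P$, with error at most $e^\lambda c_k+\eta/2$. Moments are polynomials in cumulants, so we estimate the latter.

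- *Marginal cumulants.* These are $1/n$ times the cumulants of $S$ or $T$. Each model estimates its own from polynomially many texts and records them in $O(1)$ bits.
- *Mixed cumulants.* Use the rounding of Appendix B.4 on $N$ texts, centering at the score of one separate text. With probability at least $0.99$, both centers lie within $C\sqrt n$ of the means. Given this event, all required moments are bounded, so sample cumulants have error $O(N^{-1/2})$ in probability, uniformly over the class. By (4), token cumulants of order at most $k$ have error $O(\sqrt{n^{k-2}/N})$.

Thus $C_\eta n^{k-2}$ bits suffice. Letting $\eta\to0$ completes the proof of Theorem 3. $\square$

## D Theory of Additive Model Coordinates

We prove Theorem 4. The variance $V$ satisfies (I) and (A), and it satisfies (E) with $\Phi(p)=S-\mathbb ES\in L^2(p_0)$. Conversely, suppose that $D$ satisfies all three requirements.

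Represent a model on $(\Omega,p_0)$ by its score $X$ modulo constants. Every real function represents a model. Normalize $\Phi(0)=0$. Any triple is a recoding of its image under $(X,Y)$, so by (I), $D(X,Y)$ depends only on the joint law of $(X,Y)$ under $p_0$. Splitting points of $\Omega$ preserves all inner products of coordinates. We may therefore verify linear identities after splitting.

### D.1 Independent scores

Let $X$ and $W$ be independent, and put $s=D(X,0)$ and $t=D(W,0)$. By (A), the quadrilateral $\Phi(0),\Phi(X),\Phi(X+W),\Phi(W)$ has squared sides $s,t,s,t$. Both squared diagonals equal $s+t$.

For any quadrilateral in a Hilbert space, $\|v_0-v_1+v_2-v_3\|^2$ is the sum of the squared sides minus the sum of the squared diagonals. Hence
$$
\Phi(X+W)=\Phi(X)+\Phi(W),\qquad\Phi(X)\perp\Phi(W). \tag{5}
$$

### D.2 Exchanging two texts

Let $i,j\in\Omega$ have equal probability, and let $\tau$ exchange them. We claim that $\Phi(X\circ\tau)-\Phi(X)$ depends on $X$ only through $\delta=X(j)-X(i)$.

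Adjoin a fair coin $\beta\in\{0,1\}$, and let $g$ exchange $(i,1)$ and $(j,0)$. The function $X+\delta\beta$ takes the same value at these two points. It therefore has two decompositions into independent terms:
$$
X+\delta\beta=X\circ g+\delta\beta\circ g.
$$
By (5),
$$
\Phi(X\circ g)-\Phi(X)=\Phi(\delta\beta)-\Phi(\delta\beta\circ g).
$$
The same identity holds for $X'=X\circ\tau$ and the exchange $g'$ of $(j,1)$ and $(i,0)$. Checking the four points shows that $X'\circ g'=X\circ g$. Subtracting the two identities gives
$$
\Phi(X\circ\tau)-\Phi(X)=\Phi(\delta\beta\circ g')-\Phi(\delta\beta\circ g)=:v_{ij}(\delta),
$$
as claimed.

### D.3 Linearity

Partition $\Omega$ into classes of points of equal probability. We show that there is a linear map $L$, defined on functions with zero sum on each class, such that
$$
\Phi(X\circ g)-\Phi(X)=L(X\circ g-X) \tag{6}
$$
for every permutation $g$ preserving $p_0$. For this purpose we may split every point into three equal parts, so that each class has at least three points.

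For distinct $i,j,l$ in one class, the relation $(ij)(jl)(ij)=(il)$ gives
$$
v_{ij}(s)+v_{jl}(s+t)+v_{ij}(t)=v_{il}(s+t)\qquad(s,t\in\mathbb R).
$$
Since $v_{ij}(0)=0$, the function $v_{ij}$ is additive. It is continuous by (E), so $v_{ij}(\delta)=\delta e_{ij}$ for a vector $e_{ij}$. These vectors satisfy $e_{ji}=-e_{ij}$ and $e_{ij}+e_{jl}=e_{il}$. Thus $L(1_i-1_j)=e_{ij}$ defines a linear map. Equation (6) holds for transpositions, and hence for all $g$ by telescoping.

### D.4 Identification of the distance

For $i\ne j$ in one class, $\|L(1_i-1_j)\|^2=D(1_i,1_j)$ depends only on $p_0(i)$. Denote it by $2\gamma(p_0(i))$. Differences from distinct classes have orthogonal images, because the four cross distances between the corresponding indicators are equal. A quadratic form on zero-sum functions is determined by its values on the differences $1_i-1_j$. Therefore
$$
\|Lf\|^2=\sum_i\gamma(p_0(i))\,f(i)^2. \tag{7}
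$$

For $s,t>0$ with $s+t<1/2$, take points $i,j$ of mass $s$ and points $i',j'$ of mass $t$. Evaluating $D(1_{\{i,i'\}},1_{\{j,j'\}})$ by invariance and by (6)–(7) gives $\gamma(s+t)=\gamma(s)+\gamma(t)$. Since $\gamma\ge0$, it follows that $\gamma(s)=cs$ on $(0,1/2)$ for some $c\ge0$. After splitting points if necessary, (7) becomes $\|Lf\|^2=c\,\mathbb Ef^2$.

Finally, let $(X_1,Y_1)$ and $(X_2,Y_2)$ be the two independent copies of $(X,Y)$ on $\Omega^2$, and put $\Delta_a=X_a-Y_a$. Exchanging the two factors preserves $p_0\otimes p_0$. By (6),
$$
\bigl(\Phi(X_1)-\Phi(Y_1)\bigr)-\bigl(\Phi(X_2)-\Phi(Y_2)\bigr)=L(\Delta_1-\Delta_2).
$$
The two brackets are orthogonal by (5), and each has squared norm $D(X,Y)$. Hence
$$
2D(X,Y)=c\,\mathbb E(\Delta_1-\Delta_2)^2=2c\operatorname{Var}(X-Y).
$$
This proves Theorem 4. $\square$
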